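# Learning AC⁰ on attribute and classification noise of unknown rate: estimating the noise factor with optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from examples in which every attribute and the label are flipped independently with an unknown probability $\eta<1/2$. Miyata, Tarui and Tomita showed how to find an upper bound on $\eta$ under the uniform distribution, and hence how to learn AC⁰ with no prior information on the noise. We give a procedure that finds $\rho=1-2\eta$ within a factor $1-\epsilon$, together with a hypothesis of error $\epsilon$, under every unknown product distribution. For polynomial-size circuits of depth $d$ and inverse-polynomial $\epsilon$, it runs in time $(n/\rho)^{O(\log^{d-1}n)}$. We prove unconditionally that this is optimal up to the constant in the exponent: for every $\eta\ge n^{-0.99}$, learning requires $(n/\rho)^{\Omega(\log^{d-1}n)}$ examples, even when $\eta$ and the distribution are known. Under the uniform distribution, we determine the number of examples needed to bound $\eta$, up to a polynomial, for every $\eta$. Finally, we show that learning is impossible if the attributes and the label have two unrelated unknown noise factors.

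**Keywords:** Learning; AC⁰; Attribute noise; Classification noise; Product distributions; Lower bounds

## 1. Introduction

Linial, Mansour and Nisan [15] showed that AC⁰ can be learned under the uniform distribution from its low-degree Fourier coefficients. Tal [18] later determined the degree that this method requires.

Bshouty, Jackson and Tamon [3] adapted the method to attribute and classification noise, given information about the noise. Ohtsuki and Tomita [17] needed only an upper bound on the noise factor $\eta$. Laird [14] had shown how to find such a bound for classification noise alone. Miyata, Tarui and Tomita [16] found one in the presence of both kinds of noise, and so removed the need for prior information.

To our knowledge, the best bounds for this problem are those obtained by substituting Tal's theorem into [16]. More recent work concerns other models. These include list learning under attribute noise [5], adversarial corruption of a small fraction of the examples [13], and correlated inputs without attribute noise [4,7].

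This paper replaces the power spectrum comparison of [16] with a test of whether a candidate noise factor can explain the observed low-degree moments. One procedure then estimates $\eta$ accurately and learns the target, under any unknown product distribution (Theorem 3). We also prove matching lower bounds (Theorems 4 and 5). The table compares the results for depth $d\ge2$, polynomial size, fixed $0<\eta<1/2$ and $\epsilon=1/n$. We write $\kappa_n=\log^{d-1}n$.

| Task | [16] with [18] | This paper | Lower bound |
|---|---|---|---|
| Uniform: examples to bound $\eta$ | $n^{O(\kappa_n)}$ | $2^{O(\kappa_n)}$ | $2^{\Omega(\kappa_n)}$ |
| Uniform: examples to estimate $\eta$ and learn | $n^{O(\kappa_n\log n)}$ | $2^{O(\kappa_n)}$ | $2^{\Omega(\kappa_n)}$ |
| Uniform: time to estimate $\eta$ and learn | $n^{O(\kappa_n\log n)}$ | $n^{O(\kappa_n)}$ | $n^{\Omega(\kappa_n)}$ for statistical queries |
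| Unknown product distribution: time and examples to estimate $\eta$ and learn | not covered | $n^{O(\kappa_n)}$ | $n^{\Omega(\kappa_n)}$ |

The first two rows place no limit on time. Within time $n^{O(\kappa_n)}$, our procedure uses $2^{O(\kappa_n\log\log n)}$ examples under the uniform distribution, and polynomially many when $d=2$.

Several ingredients come from earlier work. Learning by fitting a bounded function to low-degree coefficients is due to Feldman [6], building on Kalai, Samorodnitsky and Teng [12]. Lemma 3 and the fitting loop below follow his arguments; see also [19]. Treating the top gate separately is the idea of Jackson, Klivans and Servedio [11]. For noiseless uniform examples, our running time already follows from these ideas and [18].

Our contributions are the test for the noise factor, its analysis under an unknown product distribution, and the lower bounds. The main lower bound uses a construction of two monotone circuits that are far apart but have identical moments up to degree $\Omega(\log^{d-1}n)$.

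## 2. Definitions

A Boolean function is a map $f:\{-1,1\}^n\to\{-1,1\}$, where $1$ means true and $n\ge2$. For $\alpha\subseteq[n]$, put $\chi_\alpha(x)=\prod_{i\in\alpha}x_i$. Polynomials are multilinear, and $\log$ is to base 2.

For $\mu\in[-1,1]^n$, let $D_\mu$ be the product distribution with mean $\mu$, and let $E_\mu$ be expectation under it. The uniform distribution is $D_0$, and $\hat f(\alpha)=E_0[f\chi_\alpha]$. The error of a hypothesis $H$ is $\Pr_{D_\mu}[H\ne f]$, measured on noiseless inputs. Coupling the coordinates gives

$$|E_\nu\varphi-E_{\nu'}\varphi|\le\|\nu-\nu'\|_1\qquad\text{whenever }|\varphi|\le1. \tag{1}$$

A function is *bounded* if its values lie in $[-1,1]$. We write clip for projection onto $[-1,1]$, applied coordinatewise to vectors.

Circuits have AND and OR gates of unbounded fan-in over literals, and their size is the number of gates. Constants count as circuits. We fix $d\ge2$, and implied constants may depend on $d$.

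For $s\ge\max(n,12)$, let $\mathcal T(d,s)$ be the class of Boolean functions $f$ for which there is a sum

$$Q=\sum_i a_iC_i,\qquad \sum_i|a_i|\le s^2,\qquad f(x)Q(x)\ge1\ \text{ for all }x, \tag{2}$$

where the $C_i$ are $\{0,1\}$-valued circuits of depth at most $d-1$ and size at most $s$.

This class contains every circuit of depth $d$ and size $s$. Indeed, the top gate has at most $3s$ distinct inputs $C_i$. We take $Q=2\sum C_i-1$ for an OR gate and $Q=1-2\sum(1-C_i)$ for an AND gate. The class also allows a majority gate at the top.

We use the standard median-of-means estimator. If $E[X^2]\le1$, it estimates $E[X]$ within $\tau$, with probability at least $1-\delta$, from $O(\tau^{-2}\log(2/\delta))$ independent copies of $X$. Running times count arithmetic operations and coin tosses. Throughout, $0<\epsilon,\delta\le1/2$.

## 3. Learning based on low-degree moments

Every real function $g$ on the cube has a Taylor expansion at $\mu$:

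$$g(x)=\sum_\alpha g_\mu(\alpha)\prod_{i\in\alpha}(x_i-\mu_i). \tag{3}$$

A partial derivative is half a difference of two values, and evaluation at $\mu$ is an average. Hence $|g_\mu(\alpha)|\le\max|g|$. The terms of (3) are orthogonal under $D_\mu$, with squared norms

$$W_\alpha(g)=g_\mu(\alpha)^2\prod_{i\in\alpha}(1-\mu_i^2).$$

Let $\mathcal P$ be a family of polynomials. We call $f$ *$(\mathcal P,\gamma,\xi)$-determined under $D_\mu$* if every bounded $g$ satisfies

$$\max_{p\in\mathcal P}|E_\mu[(f-g)p]|\le\gamma\quad\Longrightarrow\quad E_\mu|f-g|\le\xi.$$

### 3.1. Constant-depth circuits

**Lemma 1** (Tal [18]). *There is $t=O(\log^{d-2}s)$, with $t\ge2$, such that every $\{0,1\}$-valued circuit $C$ of depth at most $d-1$ and size at most $s$ satisfies, for all $\ell$,*

$$\sum_{|\alpha|\ge\ell}\hat C(\alpha)^2\le2\cdot2^{-\ell/t},\qquad \sum_{|\alpha|=\ell}|\hat C(\alpha)|\le2t^\ell.$$

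For $d=2$, the circuit is a conjunction or a disjunction. Direct expansion then gives the lemma, and also gives $\sum_\alpha|\hat C(\alpha)|\le2$.

The tail bound extends to all product distributions, however biased. The proof is in the Appendix.

**Lemma 2.** *For $C$ as in Lemma 1, every $\mu$ and every integer $\ell\ge1$, we have $\sum_{|\alpha|\ge2\ell}W_\alpha(C)\le4\cdot2^{-\ell/t}$.*

**Lemma 3.** *Let $0<\xi<1$, $\ell=\lceil t\log(64s^4/\xi^2)\rceil$ and $k=\min(n,2\ell)$. Every $f\in\mathcal T(d,s)$ is $(\mathcal P,\gamma,\xi)$-determined under $D_\mu$, with $\gamma=\xi/(2s^2L)$, in each of the following cases.*

*(a) $\mu$ is arbitrary, $\mathcal P=\{\chi_\alpha:|\alpha|\le k\}$, and $L=(2n+2)^k$.*

*(b) $\mu=0$, $\mathcal P$ is as in (a), and $L=4t^k$. If $d=2$, we may take $L=2$.*

*(c) $\mu=0$, $L=n+1$, and $\mathcal P$ consists of the nonzero homogeneous parts of degree at most $k$ of all the circuits in Lemma 1.*

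**Proof.** Let $C$ be a circuit in (2), and let $C^{\le k}$ be the part of its expansion (3) with $|\alpha|\le k$. By Lemma 2, the $L^2(D_\mu)$ norm of $C-C^{\le k}$ is at most $\xi/(4s^2)$.

In each case, $C^{\le k}$ is a linear combination of members of $\mathcal P$ whose coefficients have absolute sum at most $L$. For (a), there are at most $(n+1)^k$ terms, and multiplying out each one contributes at most $2^k$. Case (b) follows from Lemma 1, and (c) is immediate.

Suppose that $g$ is bounded and $|E_\mu[(f-g)p]|\le\gamma$ for all $p\in\mathcal P$. Then

$$|E_\mu[(f-g)C]|\le L\gamma+2\cdot\frac{\xi}{4s^2}=\frac{\xi}{s^2}.$$

At each point, $f-g$ is zero or has the sign of $f$. Thus $|f-g|\le(f-g)Q$, and (2) gives $E_\mu|f-g|\le\xi$. □

## 4. Learning from noisy examples

### 4.1. Noise model

For bounded $h$, let $J(\nu,h)$ be the law of the pair $(x,y)\in\{-1,1\}^{n+1}$ with $x\sim D_\nu$ and $E[y\mid x]=h(x)$. For $0<\lambda\le1$, *$\lambda$-noise* flips each of the $n+1$ bits independently with probability $(1-\lambda)/2$.

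The learner receives independent examples $(z,y)$ obtained by applying $\rho$-noise to $J(\mu,f)$, where

$$\rho=1-2\eta\in(0,1].$$

It is given no information about $\rho$. The model of [16] is the case $\mu=0$.

The next lemma is a form of the attenuation identity of [3,17].

**Lemma 4.** *Applying $\lambda$-noise to $J(\nu,h)$ gives $J(\lambda\nu,g)$ for some $g$ with $|g|\le\lambda$. For every homogeneous polynomial $p$ of degree $j$ and every Boolean $f$,*

$$E_{\lambda\nu}[gp]=\lambda^{j+1}E_\nu[hp],\qquad |E_{\lambda\nu}[fg]-E_\nu[fh]|\le(n+1)(1-\lambda).$$

**Proof.** The noise multiplies the bits by independent signs of mean $\lambda$. So the noisy input $z$ has law $D_{\lambda\nu}$, and $g(z)=\lambda E[h(x)\mid z]$. We put $g=0$ at points of probability zero. Each monomial $y\chi_\alpha(x)$ is multiplied by $|\alpha|+1$ of the signs, which gives the identity. Finally, $yf(x)$ changes only if some bit is flipped, and this has probability at most $(n+1)(1-\lambda)/2$. □

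### 4.2. Earlier estimation of an upper bound

The procedure of [16] halves a candidate value $r$ of $\rho$ until the observed power at some degree $j\le k$ exceeds $r^{2j+2}$ by a margin. A round uses about $n^{2k+2}r^{-4k-4}$ examples, and the output is within a constant factor of $\rho$.

The algorithm of [17] then rescales the spectrum until its total power is nearly 1. Its analysis needs a Fourier tail below $\epsilon/n$, for which Tal's theorem gives degree $O(\log^dn)$ when $\eta$ is fixed. Our test does not need to capture the total power of $f$, so it can use the smaller degree of Lemma 3.

## 5. Method for estimating the noise factor

Let $\mathcal P$ be a finite family of homogeneous polynomials of degree at most $k\le n$. We treat two settings together.

- **(P)** The vector $\mu$ is unknown, and $\mathcal P=\{\chi_\alpha:|\alpha|\le k\}$.
- **(U)** It is known that $\mu=0$, and $E_0[p^2]\le1$ for all $p\in\mathcal P$.

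Put $\xi=\epsilon/(5n)$. Fix $0<\gamma\le\xi$, and put $\tau=\gamma/11$.

### 5.1. Estimation idea

Given a candidate $r$, we ask whether the observed moments could arise by applying $r$-noise to some $J(\nu,h)$. If $r\ge\rho$, they could: we apply $(\rho/r)$-noise to the true law first.

Now suppose that $r<\rho$ and that such a law exists. Applying $(r/\rho)$-noise to it produces a function that has the moments of $f$ and absolute value at most $r/\rho$. If $f$ is determined by these moments, that function must be close to $f$. Since $|f|=1$, the ratio $r/\rho$ must be close to 1.

**Test**$(r,\delta')$

1. From fresh examples, compute an estimate $c_p$ of $E[yp(z)]$ within $\tau r^{k+1}$, for each $p\in\mathcal P$. Put $b_p=c_p/r^{\deg p+1}$.
2. In setting (P), compute an estimate $v$ of $E[z]$ with $\ell_1$ error at most $\tau r$. In setting (U), put $v=0$.
3. Put $\nu=\operatorname{clip}(v/r)$. Reject if $\|\nu-v/r\|_1>\tau$.
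4. Put $h=0$. Repeat the following $\lceil\tau^{-2}\rceil+1$ times.
   - Using points generated from $D_\nu$, compute an estimate $e_p$ of $E_\nu[hp]$ within $\tau$, for each $p$.
   - If $|b_p-e_p|\le5\tau$ for all $p$, accept and return $h$.
   - Otherwise choose a violating $p$, put $\sigma=\operatorname{sign}(b_p-e_p)$, and replace $h$ with $\operatorname{clip}(h+\tau\sigma p)$.
5. Reject.

We choose the sample sizes so that, with probability at least $1-\delta'$, all estimates have the stated accuracy. We then call the run *accurate*.

Every scalar variable being averaged has second moment at most 1. In setting (U), this holds because $z$ is uniform and $\nu=0$. Only Steps 1 and 2 request examples, and the number they need is

$$O\big(n^2\gamma^{-2}r^{-2k-2}\log(n|\mathcal P|/\delta')\big). \tag{4}$$

This number does not depend on the unknown $\rho$.

**Theorem 1.** *An accurate run of the test, with $0<r\le1$, has the following properties.*

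*(A) If $r\ge\rho$, it accepts.*

*(B) Suppose that $f$ is $(\mathcal P,\gamma,\xi)$-determined under $D_\mu$, that $r\le(1+\frac{\tau}{n+1})\rho$, and that the test accepts with $h$. Then $r\ge(1-\xi)\rho$, and $\operatorname{sign}(h)$ has error at most $\epsilon$.*

**Proof.** Write $M_p=E_\mu[fp]$ and $j=\deg p$, and note that $|M_p|\le1$. By Lemma 4 and accuracy,

$$|b_p-(\rho/r)^{j+1}M_p|\le\tau,\qquad \|v/r-(\rho/r)\mu\|_1\le\tau. \tag{5}$$

If Step 3 does not reject, then

$$\|\nu-(\rho/r)\mu\|_1\le2\tau. \tag{6}$$

Below, we use (1) to change the distribution in expectations involving $p$. This is valid in setting (P) because $|p|=1$. In setting (U), all the distributions involved are uniform and nothing changes.

*Point (A).* Since $(\rho/r)\mu\in[-1,1]^n$, inequality (5) shows that Step 3 does not reject. Let $J((\rho/r)\mu,h^*)$ be the result of applying $(\rho/r)$-noise to $J(\mu,f)$. Lemma 4, (1), (5) and (6) give

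$$|E_\nu[h^*p]-b_p|\le3\tau.$$

At each update, therefore, $\sigma E_\nu[(h^*-h)p]>5\tau-3\tau-\tau=\tau$. As $E_\nu[p^2]\le1$, it follows that

$$E_\nu[(h^*-h-\tau\sigma p)^2]<E_\nu[(h^*-h)^2]-\tau^2.$$

Clipping cannot increase the distance to the bounded function $h^*$. The squared distance starts at no more than 1, so there are at most $\tau^{-2}$ updates. The test accepts.

*Point (B).* Acceptance and (5) give

$$|E_\nu[hp]-(\rho/r)^{j+1}M_p|\le7\tau. \tag{7}$$

Put $\lambda=\min(1,r/\rho)$ and $\theta=\lambda\rho/r$. The assumption on $r$ gives $1-\tau/(n+1)\le\theta\le1$. Multiplying (6) by $\lambda$, we obtain

$$\|\lambda\nu-\mu\|_1\le2\tau+n(1-\theta)\le3\tau. \tag{8}$$

Let $J(\lambda\nu,g)$ be the result of applying $\lambda$-noise to $J(\nu,h)$. Multiplying (7) by $\lambda^{j+1}$ gives $|E_{\lambda\nu}[gp]-\theta^{j+1}M_p|\le7\tau$. Moreover, $1-\theta^{j+1}\le\tau$. Together with (1) and (8), these inequalities yield

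$$|E_\mu[(g-f)p]|\le11\tau=\gamma\qquad(p\in\mathcal P).$$

Hence $E_\mu|f-g|\le\xi$. Since $|g|\le\lambda$ and $|f|=1$, we conclude that $1-\lambda\le\xi$. This proves $r\ge(1-\xi)\rho$.

To bound the error, consider the four numbers

$$E_\mu[fg],\qquad E_{\lambda\nu}[fg],\qquad E_\nu[fh],\qquad E_\mu[fh].$$

The first equals $1-E_\mu|f-g|\ge1-\xi$. By (1), (8) and Lemma 4, the successive differences have absolute values at most $3\tau$, $(n+1)\xi$ and $n\xi+3\tau$. Since $1-fh$ is nonnegative, and is at least 1 wherever $\operatorname{sign}(h)\ne f$, the error is at most

$$1-E_\mu[fh]\le(2n+2)\xi+6\tau\le5n\xi=\epsilon.\qquad\square$$

### 5.2. Procedure for estimating the noise factor

As in [14,16], we lower the candidate geometrically while enlarging the sample. We then bisect.

**Estimation procedure.** The $i$th call to the test uses $\delta'=\delta/(i(i+1))$.

1. Test $r=1,\frac{k+1}{k+2},(\frac{k+1}{k+2})^2,\ldots$ until the first rejection. Let $r_-$ be the rejected value and $r_+$ the preceding value. If $r=1$ is rejected, report failure.
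2. While $r_+>(1+\frac{\tau}{n+1})r_-$, test the midpoint. It replaces $r_+$ if it is accepted, and $r_-$ otherwise.
3. Output $\eta'=(1-r_-)/2$ and $H=\operatorname{sign}(h)$, where $h$ was returned at $r_+$.

Write $\Lambda=\log\big(\log(4/\rho)/\delta\big)$.

**Theorem 2.** *Let $f$ be $(\mathcal P,\gamma,\xi)$-determined under $D_\mu$. With probability at least $1-\delta$, the procedure halts after requesting*

$$(n/\gamma)^{O(1)}\log(2|\mathcal P|)\,\rho^{-2k-2}\Lambda$$

*examples, and its output satisfies*

$$\eta\le\eta'<\tfrac12,\qquad 1-2\eta'\ge(1-\epsilon)(1-2\eta),\qquad \Pr_{D_\mu}[H\ne f]\le\epsilon. \tag{9}$$

*If $\mathcal P=\{\chi_\alpha:|\alpha|\le k\}$, then on the same event the running time is polynomial in $n$, $|\mathcal P|$, $1/\gamma$, $\rho^{-k-1}$ and $\log(1/\delta)$.*

**Proof.** With probability at least $1-\delta$, all calls are accurate. Assume that they are.

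By Theorem 1, every rejected value is below $\rho$, and every accepted value is at least $(1-\xi)\rho$. Thus Step 1 ends after $O(n\log(2/\rho))$ calls. The quantity $(r_+-r_-)/r_-$ is then at most 1, and each bisection at least halves it. So Step 2 makes $O(\log(n/\gamma))$ calls.

At the end, $r_-<\rho$ and $r_+\le(1+\frac\tau{n+1})r_-$. Theorem 1(B) therefore applies at $r_+$ and bounds the error of $H$. It also gives

$$r_-\ge(1-\tau)(1-\xi)\rho\ge(1-\epsilon)\rho.$$

This proves (9).

Every tested $r$ is at least $\frac{k+1}{k+2}(1-\xi)\rho$. Since $k\le n$ and $\xi\le1/(5n)$, we have $r^{-2k-2}=O(\rho^{-2k-2})$. In Step 1, the values $r^{-2k-2}$ grow by a factor of at least 4 per call, so their sum is also $O(\rho^{-2k-2})$. Summing (4) gives the sample bound.

Finally, we store $h$ as its list of $O(\gamma^{-2})$ updates and evaluate it by applying them in order. This gives the time bound. □

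The inequality $\eta\le\eta'$ uses only Theorem 1(A). The upper bound on the noise factor is therefore reliable even when the assumption on $f$ fails.

### 5.3. Combination with the bounds for constant-depth circuits

**Theorem 3** (Main theorem). *There is $k=O(\log^{d-2}s\cdot\log(s/\epsilon))$ for which the following holds. Let $f\in\mathcal T(d,s)$, for example any circuit of depth $d$ and size $s$, and let $0\le\eta<1/2$. Given only $n,d,s,\epsilon,\delta$ and noisy examples, one can obtain (9), with probability at least $1-\delta$, at the following costs.*

*(a) Under any unknown product distribution, the time and the number of examples are*

$$(n/\rho)^{O(k)}\operatorname{polylog}(1/\delta).$$

*(b) Under the uniform distribution, the same time bound holds with*

$$(s/\epsilon)^{O(1)}(\log s)^{O(k)}\rho^{-2k-2}\Lambda$$

*examples. The factor $(\log s)^{O(k)}$ can be omitted when $d=2$.*

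*(c) Under the uniform distribution with no limit on time, $(s/\epsilon)^{O(1)}\rho^{-2k-2}\Lambda$ examples suffice.*

**Proof.** Take $\ell$ from Lemma 3 with $\xi=\epsilon/(5n)$, and put $k=2\ell$. Since $n\le s$, this has the stated order. Also, $s/\epsilon\le2^k$. We apply Theorem 2 with degree $\min(k,n)$ to the corresponding case of Lemma 3.

For (a), both $|\mathcal P|$ and $1/\gamma$ are $n^{O(k)}$.

For (b), use the smaller of the values of $L$ in Lemma 3(a) and (b). The first value gives the time bound. The second gives the sample bound, since $\log(2|\mathcal P|)\le n+1$.

For (c), Parseval's identity gives $E_0[p^2]\le1$ for all $p\in\mathcal P$. There are $2^{O(s^2)}$ circuits of size at most $s$, so $\log(2|\mathcal P|)=O(s^2)$. Finally, $1/\gamma=(s/\epsilon)^{O(1)}$. □

When $s$ and $1/\epsilon$ are polynomial in $n$, the degree is $k=O(\log^{d-1}n)$.

## 6. Lower bounds

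### 6.1. Learning under product distributions

As in [3], we look for two distant targets whose noisy examples are nearly identically distributed. A parity loses only a factor $\rho$ per variable. A strongly biased variable loses a further power of $n$.

We can manufacture a fair bit as an AND of biased bits, but in general this adds a layer to the circuit. For monotone circuits, the new gates can be merged into the bottom layer. We therefore construct a monotone substitute for parity.

**Theorem 4.** *Fix $d\ge2$ and $0<\beta<1$. For all large $n$, there are a product distribution $D$ and monotone circuits $f,g$, of depth at most $d$ and size at most $n$, with the following property. For every $\eta\in[n^{-1+\beta},1/2)$, an algorithm that achieves error below $1/16$ with probability at least $3/4$ on each of these two targets needs*

$$(n/\rho)^{\Omega(\log^{d-1}n)}$$

*examples, even if it is given $D$ and $\eta$. The implied constant depends only on $d$ and $\beta$.*

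For the construction, we use $\{0,1\}$-valued functions of uniform $\{0,1\}$-valued bits. Such a function, or a real combination of them, has *order at least $K$* if its Fourier coefficients of degree below $K$ vanish. Orders add when functions on disjoint sets of variables are multiplied.

For $K\ge1$, a *$K$-pair* is a pair $(F,G)$ of monotone functions such that $F-G$ has order at least $K$ and $\Pr[F\ne G]\ge1/8$.

**Lemma 5.** *Let $(F,G)$ be a $K$-pair, and let $w\ge1$ be an integer. There are two monotone DNF formulas, each with at most $2^{165w}$ terms, that give a $wK$-pair when applied to the outputs of at most $2^{136w}$ independent copies of $(F,G)$.*

**Proof.** Put $a=\Pr[F=G=1]$ and $c=\Pr[F\ne G]\ge1/8$. Since $E[F]=E[G]$, both means are at least $1/16$. Harris's inequality [10] states that monotone functions of independent bits satisfy $E[FG]\ge E[F]E[G]$. Hence $a\ge2^{-8}$.

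*Raising the order.* Take $17w$ independent copies $(F_i,G_i)$, and define $\phi,\psi$ as functions of their $34w$ output bits. If $F_i=G_i=0$ for some $i$, put $\phi=\psi=0$. Otherwise, let $j$ be the number of indices with $F_i=G_i=1$.

- If $j<16w$, put $\phi=\psi=0$.
- If $j>16w$, put $\phi=\psi=1$.
- If $j=16w$, multiply the signs $F_i-G_i$ over the remaining $w$ indices. Put $(\phi,\psi)=(1,0)$ if the product is $1$, and $(0,1)$ if it is $-1$.

Both functions are monotone. Indeed, where either equals 1, raising any input bit makes $j$ exceed $16w$. Each therefore has a monotone DNF with at most $2^{34w}$ terms. Moreover,

$$\phi-\psi=\sum_{\substack{I\subseteq[17w]\\|I|=w}}\ \prod_{i\in I}(F_i-G_i)\prod_{i\notin I}F_iG_i.$$

So $\phi-\psi$ has order at least $wK$ in the underlying bits.

Put $\pi_j=\binom{17w}{j}a^jc^{17w-j}$. For $16w\le j<17w$,

$$\frac{\pi_{j+1}}{\pi_j}=\frac{17w-j}{j+1}\cdot\frac ac\le\frac1{16}\cdot8=\frac12.$$

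Let $q=\Pr[\phi\vee\psi=1]=\sum_{j\ge16w}\pi_j$. It follows that

$$\Pr[\phi\ne\psi]=\pi_{16w}\ge q/2,\qquad q\ge a^{16w}c^w\ge2^{-131w}.$$

*Restoring the distance.* Take $R=\lceil1/(2q)\rceil\le2^{131w}$ independent copies $(\phi_l,\psi_l)$. As in the tribes function, put

$$F'=\bigvee_{l=1}^R\phi_l,\qquad G'=\bigvee_{l=1}^R\psi_l.$$

These formulas satisfy the stated bounds on terms and copies. Telescoping gives

$$F'-G'=\sum_{l=1}^R(\phi_l-\psi_l)\prod_{i<l}(1-\phi_i)\prod_{i>l}(1-\psi_i),$$

which has order at least $wK$.

Finally, $F'\ne G'$ whenever one copy has $\phi_l\ne\psi_l$ and all the others equal $(0,0)$. Since $(R-1)q<1/2$, this has probability at least

$$R\cdot\frac q2\cdot(1-q)^{R-1}\ge\frac14\cdot\frac12=\frac18.\qquad\square$$

**Proof of Theorem 4.** We first construct the circuits. Two distinct variables form a 1-pair. Apply Lemma 5 to this pair $d-1$ times, to obtain a $K$-pair with $K=w^{d-1}$.

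To control the depth, note that replacing both functions by their duals, $F(u)\mapsto1-F(\mathbf 1-u)$, preserves $K$-pairs and exchanges AND with OR. The first application gives two formulas of depth 2. Before each later application, dualize so that both top gates are ANDs. These gates merge with the terms of the new DNFs, so the depth increases by only one.

The final formulas have the same pattern of $d$ alternating layers, and variables feed only the bottom layer. Dualize once more if necessary, so that this layer consists of ANDs. The formulas have $2^{O(w)}$ gates and variables. Choose $w=\Theta(\log n)$ with a constant small enough that both numbers are at most $n^{\beta/2}$.

Put $B=\lfloor n^{1-\beta/2}\rfloor$. Let $D$ make each of the $n$ attributes true independently with probability $2^{-1/B}$. Replace each variable of the formulas by the AND of its own block of $B$ attributes. These ANDs are independent fair bits, and they merge into the bottom layer.

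Let $f,g$ be the resulting circuits, with outputs in $\{-1,1\}$. They have depth at most $d$ and size at most $n$, and $\Pr_D[f\ne g]\ge1/8$. After centering, the AND of a block has no constant term in its expansion (3). Since the blocks are disjoint,

$$W_\alpha(f-g)=0\qquad(|\alpha|<K). \tag{10}$$

We next compare the noisy examples. Let $\bar\mu$ be the common mean of the attributes. Since $1-2^{-1/B}\le1/B$, we have $1-\bar\mu^2\le4/B$. As $z_i$ takes only two values, conditional expectation given $z_i$ is linear regression:

$$E[x_i-\bar\mu\mid z_i]=\frac{\rho(1-\bar\mu^2)}{1-\rho^2\bar\mu^2}\,(z_i-\rho\bar\mu).$$

The pairs $(x_i,z_i)$ are independent. Conditioning on $z$ therefore keeps the terms of (3) orthogonal, and multiplies the squared norm of the term indexed by $\alpha$ by $\vartheta^{2|\alpha|}$, where

$$\vartheta^2=\frac{\rho^2(1-\bar\mu^2)}{1-\rho^2\bar\mu^2}\le\frac{2\rho^2}{B\eta}\le4\rho^2n^{-\beta/2}<1.$$

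Here we used $1-\rho^2\bar\mu^2\ge1-\rho=2\eta$.

Both targets give the same law of $z$. By (10) and Cauchy–Schwarz, the total variation distance between their noisy examples is

$$\frac\rho2\,E\big|E[f(x)-g(x)\mid z]\big|\le\frac12\,\vartheta^K\|f-g\|_{L^2(D)}\le\vartheta^K.$$

No hypothesis has error below $1/16$ for both targets. A learner that succeeds within $m$ examples therefore distinguishes them with advantage at least $1/2$. Consequently,

$$m\ge\frac12\vartheta^{-K}\ge\frac12\left(\frac{n^{\beta/4}}{2\rho}\right)^K=(n/\rho)^{\Omega(\log^{d-1}n)}.\qquad\square$$

### 6.2. Estimating an upper bound under the uniform distribution

We now consider the weakest form of the estimation problem of [16]. A *bounding procedure* outputs some $\eta'\in[\eta,1/2)$ with probability at least $3/4$. It must do so under the uniform distribution, for every $\eta<1/2$ and every target of depth at most $d$ and size at most $n$. It *meets a budget at $\eta$* if, for every such target, it gives a correct output within that budget with probability at least $3/4$.

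A statistical query of tolerance $\omega$ specifies a bounded function $\varphi(z,y)$. The answer may be any number within $\omega$ of its expectation on a noisy example.

**Theorem 5.** *Let $n$ be large, let $K=\lfloor\frac12\log n\rfloor^{d-1}$, and let $0\le\eta<1/2$.*

*(a) If a bounding procedure meets a budget of $m$ examples at $\eta$, then*

$$m\ge\tfrac12\max\big(\sqrt n,\ \rho^{-2K-2}\big).$$

*(b) If a bounding procedure uses only statistical queries, and meets a budget of $q$ queries of tolerance at least $\omega$ at $\eta$, then*

$$q/\omega^2\ge\tfrac12\tbinom nK\rho^{-2K-2}.$$

**Proof.** Put $w=\lfloor\frac12\log n\rfloor$. A parity of $K$ variables is a tree of $w$-bit parities of height $d-1$. Compute each node and its complement, using DNFs and CNFs on alternate levels, and merge adjacent layers. This standard construction has depth $d$ and size $O(K2^w)\le n$.

Let $P_0$ be the uniform law on $\{-1,1\}^{n+1}$. Let $\mathcal E$ be the event that the procedure halts within the budget with an output below $1/2$.

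*(a)* We claim that $\mathcal E$ has probability at most $1/4$ on examples from $P_0$. For any target with noise factor $\eta_1$, Lemma 4 shows that one example is within total variation distance $1-2\eta_1$ of $P_0$. On that instance, an output below $\eta_1$ has probability at most $1/4$. Under $P_0$, halting within the budget with such an output thus has probability at most $1/4+m(1-2\eta_1)$. Letting $\eta_1\uparrow1/2$ proves the claim.

It follows that, for any distribution over targets, the law of $m$ examples with noise factor $\eta$ is at distance at least $1/2$ from $P_0^m$.

For a parity $\chi_\alpha$ with $|\alpha|=K$, one example has density $1+\rho^{K+1}y\chi_\alpha(z)$ relative to $P_0$. The chi-squared divergence is at least four times the squared total variation distance. Hence

$$(1+\rho^{2K+2})^m-1\ge1,$$

and so $m\ge(\ln2)\rho^{-2K-2}$.

Next, take a uniformly random function of the first $\lfloor\log n\rfloor-1$ variables. It has a DNF of size at most $n$. Its labels on the sample are independent fair bits unless two inputs agree on these variables, which has probability at most $2m^2/n$. Noise preserves $P_0$ and does not increase total variation distance. Thus $2m^2/n\ge1/2$.

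*(b)* We use the orthogonality argument of Blum et al. [2]. On a real instance, let the oracle give the $P_0$ expectation whenever that is a permitted answer, and the exact expectation otherwise. Compare this with a reference run, which always receives $P_0$ expectations and is stopped if it exceeds the budget.

When $1-2\eta_1\le\omega$, the reference answers are permitted on any instance with noise factor $\eta_1$. As in (a), it follows that $\mathcal E$ has probability at most $1/4$ in the reference run.

For the target $\chi_\alpha$ with $|\alpha|=K$ and noise factor $\eta$, the expectation of a query $\varphi$ differs from its reference answer by $\rho^{K+1}E_{P_0}[\varphi\,y\chi_\alpha]$. By Bessel's inequality, this exceeds $\omega$ in absolute value for at most $\rho^{2K+2}/\omega^2$ sets $\alpha$.

Choose $\alpha$ uniformly, and use the same internal coins in both runs. The runs separate within the budget with probability at most $q\rho^{2K+2}/(\omega^2\binom nK)$. This probability must be at least $1/2$. □

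For polynomial size and constant $\delta$, Theorems 3(c) and 5(a) show that the optimal number of examples for bounding $\eta$ is

$$\big(n\,\rho^{-\log^{d-1}n}\big)^{\Theta(1)}\qquad\text{for every }0\le\eta<1/2.$$

In particular, polynomially many examples suffice if and only if $\log(1/\rho)=O(\log^{2-d}n)$.

The procedure of Theorem 3(b) uses examples only to estimate expectations of bounded functions. Theorem 5(b) therefore shows that its exponent is optimal, up to a constant factor, among statistical query procedures.

### 6.3. Two unrelated noise factors

Goldman and Sloan [9] showed that unknown, unequal attribute noise factors obstruct distribution-free learning. The next example has uniform inputs and a single factor for all attributes. It shows that the relation between attribute noise and classification noise in our model cannot simply be dropped.

**Proposition 1.** *There are Boolean functions $f,g$ of 16 variables, differing on $1/16$ of the inputs, with the following property under the uniform distribution. Examples of $f$ with classification noise alone have exactly the same law as examples of $g$ with attribute noise alone, for suitable noise factors below $1/2$.*

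**Proof.** Index the variables by $a\in\mathbb F_2^4$, and put $v(x)=\sum_{a:x_a=-1}a$. The bent function $\Gamma(a)=(-1)^{a_1a_2+a_3a_4}$ satisfies $\sum_a\Gamma(a)(-1)^{u\cdot a}=4\Gamma(u)$. Define

$$\alpha(u)=\{a:\Gamma(a)(-1)^{u\cdot a}=-1\}.$$

Then $|\alpha(u)|=8-2\Gamma(u)$ and $\chi_{\alpha(u)}(x)=\chi_{\alpha(0)}(x)(-1)^{u\cdot v(x)}$.

Let $f(x)=\chi_{\alpha(0)}(x)\Gamma(v(x))$. Obtain $g$ by negating $f$ on the set $\{v(x)=0\}$, which has measure $1/16$. Fourier inversion on $\mathbb F_2^4$ gives

$$f=\sum_u\frac{\Gamma(u)}4\chi_{\alpha(u)},\qquad g=\sum_u\left(\frac{\Gamma(u)}4-\frac18\right)\chi_{\alpha(u)}.$$

The nonzero coefficients of $g$ are $1/8$ at degree 6 and $-3/8$ at degree 10.

Put $\lambda=3^{-1/4}$. Attribute noise of factor $(1-\lambda)/2$ changes these coefficients to $\lambda^6/8$ and $-\lambda^6/8$. Hence $E[g(x)\mid z]=(\lambda^6/2)f(z)$. This is also the conditional mean of the label for $f$ with classification noise of factor $(1-\lambda^6/2)/2$. In both cases $z$ is uniform, so the two laws coincide. □

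With two unrelated unknown factors, therefore, no number of examples guarantees error below $1/32$ with probability above $1/2$.

## 7. Conclusion

Testing whether a candidate noise factor can explain the low-degree moments yields both an accurate estimate of the factor and an accurate hypothesis. For polynomial-size circuits of depth $d$ under product distributions, with $n^{-O(1)}\le\epsilon<1/16$ and $\eta\ge n^{-1+\Omega(1)}$, the time and sample complexity of learning are both

$$\left(\frac{n}{1-2\eta}\right)^{\Theta(\log^{d-1}n)}.$$

Not knowing the noise factor or the distribution affects only the constant in the exponent.

Under the uniform distribution, the procedure of Theorem 3(b) attains the optimal sample exponent when $d=2$ or $\rho\le1/\log n$. In the remaining cases, we leave open whether the optimal sample size can be attained in quasi-polynomial time.

## Appendix. Proof of Lemma 2

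Fourier learning of AC⁰ under product distributions goes back to Furst, Jackson and Smith [8]. The argument below adapts the idea of Blais, O'Donnell and Wimmer [1] of reducing noise stability under a product distribution to the uniform case.

Form a random restriction $R$ as follows. Independently for each $i$, fix $x_i=\operatorname{sign}(\mu_i)$ with probability $|\mu_i|$, and otherwise leave $x_i$ free. Let $u\in[0,1]$. Draw $x,x'$ consistent with $R$, so that on each free coordinate they form an independent pair of uniform bits with correlation $u$.

Unconditionally, the pairs $(x_i,x_i')$ are independent, and both entries have mean $\mu_i$. Their covariance is

$$|\mu_i|+u(1-|\mu_i|)-\mu_i^2=(1-\mu_i^2)(1-\theta_i+\theta_iu),\qquad \theta_i=\frac1{1+|\mu_i|}\ge\frac12.$$

Compute $E[C(x)C(x')]$ in two ways, first by conditioning on $R$ and then by using (3). This gives

$$E_R\sum_\alpha\widehat{C_R}(\alpha)^2u^{|\alpha|}=\sum_\alpha W_\alpha(C)\prod_{i\in\alpha}(1-\theta_i+\theta_iu).$$

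Both sides are polynomials in $u$. Sum their coefficients of degree at least $\ell$.

Restrictions increase neither depth nor size, so by Lemma 1 the sum on the left is at most $2\cdot2^{-\ell/t}$. On the right, $W_\alpha(C)$ is multiplied by the probability that independent Bernoulli variables with means $\theta_i$, $i\in\alpha$, sum to at least $\ell$. This probability is at least $1/2$ when $|\alpha|\ge2\ell$, which proves the lemma. □
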